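\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\SetKwInOut{Input}{input}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\partitle}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tOm}{\widetilde{\Omega}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\proj}{proj}

\begin{document}

\title{Private Zeroth-Order Fine-Tuning with Per-Example Masks: Near-Optimal Forward and Backward Pass Complexity for Smooth Convex Losses}
\author{Claude}
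\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Differentially private (DP) zeroth-order methods fine-tune a model with forward passes alone, at a worst-case cost proportional to the number $d$ of parameters. Pruning is meant to lower this cost, and the mask is usually kept independent of the data so that it leaks nothing. Yet an example often has an exact mask of its own: a subspace of dimension $w\ll d$, visible without backpropagating the loss, that contains its gradient. These masks are private, and different examples need not share any direction.

We show that privacy costs almost none of the speedup these masks offer. Consider convex, Lipschitz, smooth losses on the unit ball, with $n$ examples, $\epsilon\le1$ and $\delta\le1/n^2$. Our $(\epsilon,\delta)$-DP method, DP-ZOMO, reaches excess population risk $\alpha$ with $\tO(w/\alpha^2)$ forward passes, where any method with only data-free masks needs $\tOm(d/\alpha^2)$. It has the near-optimal sample size $\tO(1/\alpha^2+\sqrt d/(\alpha\epsilon))$ and reads $\tO(1/\alpha^2+\sqrt d/\alpha)$ masks.

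We also prove matching lower bounds for all private algorithms. At this sample size or above, they determine the achievable combinations of forward passes, backward passes and mask reads, up to powers of $\log(1/\delta)$. Mixing the two kinds of passes never helps. When $d\ge w/\alpha^2$, a backward pass is worth about $\sqrt w$ forward passes, compared with $w$ without privacy.
\end{abstract}

\section{Introduction}

Fine-tuning a large model on sensitive data involves three competing goals: privacy, utility and scalability. Zeroth-order (ZO) methods address the third by replacing backpropagation with loss evaluations along random directions \cite{mezo}. They also combine well with differential privacy (DP). A direction drawn independently of the data can be made public, so only one scalar per direction needs noise \cite{liu,dpzero,tang}.

The price is the number of forward passes. A random direction captures a $1/d$ fraction of the squared norm of a gradient, and private convex optimization needs about $d/\alpha^2$ loss evaluations to reach excess risk $\alpha$ \cite{gll}. Liu et al.\ \cite{liu} propose to lower this cost by pruning. Their method DP-ZOPO perturbs only a fraction $r$ of the parameters, with the aim of multiplying the oracle complexity by $r$. They compute the mask by a data-free rule, so that it consumes no privacy budget.

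A data-free mask may discard the directions that the task needs. Much better masks are available if each example may use its own. An example touches only a few rows of an embedding table. Its gradient in a dense layer is confined to a subspace determined by the layer's inputs. A trainable module that feeds $w$ numbers to a frozen model has its gradient in the row space of a $w\times d$ Jacobian. Without privacy, perturbing each example inside its own $w$-dimensional subspace reduces the cost to $w/\alpha^2$ and discards nothing.

With privacy this approach meets an obstacle. The direction now identifies the example, so scalar noise does not protect it. Treating the ZO estimate as an ordinary gradient multiplies the sensitivity by $\sqrt w$. Removing that factor by recovering each gradient in full costs $w$ passes on each of at least $\sqrt d/\alpha$ examples \cite{mn}. At the optimal sample size, known methods therefore give
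\[
\min\{d/\alpha^2,\ w/\alpha^2+w\sqrt d/\alpha\}
\]
forward passes, up to logarithms. For $w=\sqrt d$ and constant $\alpha$, this is no gain at all.

\partitle{Our contributions}
First, we give a private gradient estimator that obtains the full factor $r=w/d$. It probes each example inside its own mask and hides the resulting sum under isotropic noise. This noise can be far larger than the gradient. The estimator then removes it by rebuilding the noisy vector from the masks of fresh examples. Rebuilding evaluates no loss and has the sensitivity of an ordinary average.

Second, we build a stagewise optimizer, DP-ZOMO, on this estimator. For smooth convex Lipschitz losses it uses $\tO(w/\alpha^2)$ forward passes at the near-optimal sample size. If every mask read is also charged as a forward pass, the total is $\tO(w/\alpha^2+\sqrt d/\alpha)$. In the example above, the cost falls from $d$ to $\sqrt d$.

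Third, we prove that the four budgets in Table~\ref{tab} are the only minimal ones, up to logarithms. The lower bound covers every private algorithm, including those that screen examples with forward passes, backpropagate through a chosen few, and keep non-private intermediate states.

\begin{table}[t]
\centering
\caption{Minimal budgets for private smooth convex optimization, up to logarithms (Theorem~\ref{thm:region}). Here $\sB_w=1/\alpha^2+\min\{\sqrt w/\alpha^2,\sqrt d/\alpha\}$.}
\label{tab}
\begin{tabular}{lccc}
\toprule
Method & Forward & Backward & Masks\\
\midrule
Loss values \cite{gll} & $d/\alpha^2$ & 0 & 0\\
Gradients \cite{fkt,mn} & 0 & $\sB_d$ & 0\\
DP-ZOMO, forward mode & $w/\alpha^2$ & 0 & $\sB_d$\\
DP-ZOMO, backward mode & 0 & $\sB_w$ & $\sB_d$\\
\bottomrule
\end{tabular}
\end{table}

For smooth Lipschitz losses with exact masks, in the parameter range of Assumption~\ref{as:par}, our results are as follows.
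\begin{itemize}
\item For convex losses, private per-example masks reduce the number of forward passes from $d/\alpha^2$ to $\tO(w/\alpha^2)$. Data-free masks give no such worst-case reduction.
\item For convex losses, we determine the whole region of achievable budgets up to logarithms. To our knowledge, the joint lower bound on forward and backward passes is new even without masks.
\item For nonconvex losses with a bounded initial gap, $\tO(w/\alpha^3)$ forward passes and $\tO(1/\alpha^3+\sqrt d/(\alpha^2\epsilon))$ examples give an $\alpha$-stationary point.
\end{itemize}

\section{Background and Related Work}

\subsection{DP Zeroth-Order Fine-Tuning}
Scalar noise along a data-independent direction is the basis of \cite{liu,dpzero,tang}. DPZero \cite{dpzero} obtains nearly dimension-free rates when the Hessians are dominated by a common matrix of low effective rank. We assume no common low-dimensional structure. Wang and Tang \cite{wt} study the privacy supplied by a hidden ZO direction without added noise, for adjacent gradients that are relatively close. We also hide the direction, but we add noise and allow arbitrary adjacent records.

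\subsection{Pruning and Gradient Structure}
Private pruning methods use a mask shared by all examples, chosen without data \cite{liu} or from an earlier private computation \cite{zx}. Perturbing activations instead of weights is a known way to reduce ZO variance without privacy \cite{wxs,ren}. Ghazi et al.\ \cite{sparse} exploit coordinate-sparse gradients in private first-order optimization. There the mean gradient lies in a small public set, an $\ell_1$ ball. No such set exists for arbitrary masks, since every vector lies in a one-dimensional subspace.

\subsection{Oracle Complexity under Privacy}
The optimal sample size for private stochastic convex optimization is $1/\alpha^2+\sqrt d/(\alpha\epsilon)$ up to logarithms \cite{bst,bftt}. Its lower bound uses linear losses, so it holds even for $w=1$. The two closest works each treat one kind of pass. Gopi, Lee and Liu \cite{gll} give near-optimal bounds for value queries, building on lower bounds from \cite{acd,djww}. Menart and Nikolov \cite{mn} show that about $1/\alpha^2+\sqrt d/\alpha$ first-order queries are needed for smooth losses. Neither treats masks or separate budgets for values and gradients.

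\subsection{Sources of the Techniques}
Denoising by projection onto a public convex body is due to Nikolov, Talwar and Zhang \cite{ntz}. Our body is unknown and must itself be accessed privately. The rebuilding recursion is a form of error feedback \cite{seide}, and its stability follows the nonexpansiveness argument of \cite{hrs}. The privacy proof combines the second-moment method for mixtures \cite{is} with hypercontractivity \cite{nelson}. The dyadic use of gradient differences follows \cite{afkt,arora}. The lower bound starts from a fingerprinting identity \cite{dssuv} and splits the records into two classes, as \cite{ullah} does for public and private data. Here the algorithm chooses the split adaptively, which we handle by the method of mixtures \cite{aps}.

\section{Preliminary}

\subsection{Fine-Tuning with Per-Example Masks}
Vector norms are Euclidean, all maps are measurable, and $\clip_C(u)=u/\max\{1,\|u\|/C\}$.

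\begin{definition}[Records and oracles]
A record $x$ specifies a loss $f(\cdot,x):\R^d\to\R$ and, for each $\theta$, a linear subspace $V(\theta,x)\subseteq\R^d$ of dimension at most $w$, called its mask. An algorithm accesses $x_1,\dots,x_n$ through adaptive calls $(i,\theta)$. A \emph{forward pass} returns $f(\theta,x_i)$. A \emph{backward pass} returns this value and $\nabla f(\theta,x_i)$. A \emph{mask read} returns $V(\theta,x_i)$. A budget $(Q_f,Q_b,Q_m)$ caps the numbers of these calls on every run.
\end{definition}

\begin{assumption}\label{as:loss}
Each $f(\cdot,x)$ is $1$-Lipschitz and has a $1$-Lipschitz gradient on $\R^d$, and $\nabla f(\theta,x)\in V(\theta,x)$ for all $\theta$.
\end{assumption}

For example, let $f(\theta,x)=\psi(h(\theta,x),x)$, where the trainable module $h$ has $w$ outputs and $\psi$ is frozen. The row space of $\partial h/\partial\theta$ is a mask, and reading it does not involve $\psi$. In a multilayer perceptron, the gradient of each weight matrix has the form $ua^\top$, where $a$ is the layer's input. One forward pass therefore reveals a mask whose dimension is at most the number of neurons.

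Let $\cL(\theta)=\E_x f(\theta,x)$. An algorithm is \emph{$\alpha$-accurate} if, given $n$ i.i.d.\ records from any distribution on convex records satisfying Assumption~\ref{as:loss}, it outputs $\hat\theta$ with $\|\hat\theta\|\le1$ and
\[
\E\cL(\hat\theta)-\min_{\|\theta\|\le1}\cL(\theta)\le\alpha .
\]

\begin{assumption}\label{as:par}
The parameters satisfy $1\le w\le d$, $0<\alpha\le1/100$, $0<\epsilon\le1$, $n\ge\max\{\sqrt d,1/\alpha\}$ and $0<\delta\le1/n^2$.
\end{assumption}

Assumption~\ref{as:par} is in force throughout. We write $\Lambda=\log(1/\delta)$, so $\Lambda\ge2\log n>9$. The symbols $\tO$ and $\tOm$ hide absolute constants and fixed powers of $\Lambda$. Our two thresholds are
\[
\sF_w=\frac{w}{\alpha^2},\qquad
\sB_w=\frac1{\alpha^2}+\min\Big\{\frac{\sqrt w}{\alpha^2},\frac{\sqrt d}{\alpha}\Big\}.
\]
Note that $\sB_w\le2\sF_w$ and $\sB_d=1/\alpha^2+\sqrt d/\alpha$.

\subsection{Differential Privacy}
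\begin{definition}[Differential privacy \cite{dmns}]
Random variables $Y,Y'$ are $(\epsilon,\delta)$-close if $\Pr(Y\in E)\le e^\epsilon\Pr(Y'\in E)+\delta$ for every event $E$, and also with $Y,Y'$ exchanged. An algorithm is $(\epsilon,\delta)$-DP if its outputs on datasets differing in one record are $(\epsilon,\delta)$-close.
\end{definition}

The whole record is protected, including its masks.

\begin{lemma}[Subsampling \cite{bbg}]\label{lem:sub}
Running an $(\epsilon_0,\delta)$-DP algorithm on $N$ records sampled uniformly without replacement from $n$ is $(\log(1+\frac Nn(e^{\epsilon_0}-1)),\frac Nn\delta)$-DP.
\end{lemma}

\begin{lemma}[Hypercontractivity \cite{nelson}]\label{lem:hc}
Let $Z\sim N(0,I_d)$ and $U_\rho\phi(z)=\E\phi(\rho z+\sqrt{1-\rho^2}Z)$. If $p\ge2$ and $0\le\rho\le(p-1)^{-1/2}$, then $\|U_\rho\phi(Z)\|_{L^p}\le\|\phi(Z)\|_{L^2}$.
\end{lemma}

\subsection{Zeroth-Order Optimization}
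The two-point difference with scale $\beta$ is
\[
\Delta(\theta,v,x)=\frac{f(\theta+\beta v,x)-f(\theta-\beta v,x)}{2\beta}.
\]
Under Assumption~\ref{as:loss}, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
|\Delta(\theta,v,x)-\ip{\nabla f(\theta,x)}{v}|\le\beta\|v\|^2/2 .
\end{equation}

\section{Methodology}
Section~\ref{sec:hide} bounds the noise needed to hide a private random direction. Section~\ref{sec:est} gives the estimator, Section~\ref{sec:opt} the optimizer, and Section~\ref{sec:low} the matching lower bound. Longer proofs are in the Appendix.

\subsection{Hiding a Private Direction}\label{sec:hide}
An average of $P$ ZO estimates inside a mask has squared norm about $1+w/P$. Calibrating to this norm would require a noise variance of the same order. Because the directions stay secret, order $1+\sqrt w/P$ is enough.

Call a random vector $X$ \emph{$(C,\nu)$-dominated} if there are an orthogonal projector $\Pi$ of rank at most $w$ and a vector $u=\Pi u$ with $\|u\|\le C$ such that
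\[
\E e^{\ip hX}\le\exp\big(\ip hu+\nu\|\Pi h\|^2/2\big)\quad\text{for all }h\in\R^d .
\]

\begin{lemma}\label{lem:hide}
Let $X,\tilde X$ be $(C,\nu)$-dominated, possibly with different projectors, and let $Z\sim N(0,I_d)$ be independent of them. If $0<\epsilon_0\le1$ and
\[
\sigma^2\ge\Lambda\big(800C^2/\epsilon_0^2+20\nu\sqrt w/\epsilon_0\big),
\]
then $X+\sigma Z$ and $\tilde X+\sigma Z$ are $(\epsilon_0,\delta)$-close.
\end{lemma}

\subsection{Private Gradient Estimation}\label{sec:est}
We state the estimator abstractly so that it covers both gradients and gradient differences. Each record has an orthogonal projector $\Pi_x$ of rank at most $w$, a vector $g(x)$, and a scalar \emph{probe} $a(v,x)$. For accuracy we will assume that, for some $b\ge0$,
\begin{equation}\label{eq:probe}
\begin{gathered}
g(x)=\Pi_xg(x),\qquad\|g(x)\|\le1,\\
|a(v,x)-\ip{g(x)}v|\le b\|v\|^2\quad\text{whenever }v=\Pi_xv .
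\end{gathered}
\end{equation}
The target is $\mu=\E g(x)$. Given $\gamma,\epsilon_0\in(0,1]$, put $A=10^4\Lambda$, $C=2\sqrt\Lambda$, $D_\gamma=\min\{d,w/\gamma^2\}$, and
\begin{align*}
k&=\Big\lceil A\Big(\frac1{\gamma^2}+\frac{\sqrt{D_\gamma}}{\gamma\epsilon_0}\Big)\Big\rceil,&
P&=\Big\lceil\frac{Aw}{\gamma^2k}\Big\rceil,\\
m&=\Big\lceil A\Big(\frac1{\gamma^2}+\frac{\sqrt d}{\gamma\epsilon_0}\Big)\Big\rceil,\\
\sigma_1^2&=800\Lambda C^2\Big(\frac1{\epsilon_0^2}+\frac{\sqrt w}{P\epsilon_0}\Big),&
\sigma_2^2&=\frac{800\Lambda}{\epsilon_0^2}.
\end{align*}

\begin{algorithm}[t]
\caption{Probe and Rebuild}\label{alg:est}
\Input{accuracy $\gamma$, records $x_1,\dots,x_k$ and $x'_1,\dots,x'_m$}
Draw independent $Z_1,Z_2\sim N(0,I_d)$\;
\For{$i=1$ to $k$}{
Forward mode: draw secret i.i.d.\ $v_1,\dots,v_P\sim N(0,\Pi_{x_i})$ and set $X_i=\frac1P\sum_p\clip_C(a(v_p,x_i))\,v_p$\;
Backward mode: set $X_i=\clip_1(g(x_i))$\;
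}
$y=\frac1k(\sum_iX_i+\sigma_1Z_1)$ and $S_0=0$\;
\For{$j=1$ to $m$}{
$S_j=S_{j-1}+\clip_1\big(\Pi_{x'_j}(jy-S_{j-1})\big)$\;
}
\textbf{return} $\hat\mu=\frac1m(S_m+\sigma_2Z_2)$
\end{algorithm}

In Algorithm~\ref{alg:est}, the vector $y$ is private but may be far from $\mu$. The second loop tries to express $y$ as an average of short vectors, one from each fresh mask. Let $B(x)$ be the unit ball of the range of $\Pi_x$, and define
\[
\cZ=\{\E\zeta(x):\ \zeta(x)\in B(x)\text{ almost surely}\}.
\]
This set is convex and compact, being a continuous linear image of a weakly compact convex subset of $L^2$. Under \eqref{eq:probe} it contains $\mu$. Its Gaussian width is at most $\sqrt w$, even when the masks together span $\R^d$. Projecting onto $\cZ$ therefore removes most of an isotropic noise vector. The second loop computes this projection stably, in one pass.

\begin{lemma}\label{lem:rebuild}
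Fix any $y\in\R^d$.
\begin{enumerate}
\item[(a)] Replacing one record $x'_j$ changes $S_m$ by at most $2$.
\item[(b)] For i.i.d.\ records, $\E\|S_m/m-\proj_{\cZ}(y)\|^2\le1/m$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Privacy of the estimator]\label{thm:priv}
Algorithm~\ref{alg:est} is $(\epsilon_0,\delta)$-DP in both modes, for arbitrary probes, vectors and projectors of rank at most $w$.
\end{theorem}
\begin{proof}
Fix a record and let $Y=\clip_C(a(v,x))v$, with independent copy $Y'$. Then $\E Y$ lies in the range of $\Pi_x$ and $\|\E Y\|\le C$. By Jensen's inequality, symmetry and the convexity of $\cosh$,
\begin{align*}
\E e^{\ip h{Y-\E Y}}&\le\E\cosh\ip h{Y-Y'}\le\E\cosh(2\ip hY)\\
&\le\E\cosh(2C\ip hv)=e^{2C^2\|\Pi_xh\|^2}.
\end{align*}
Thus $X_i$ is $(C,4C^2/P)$-dominated in forward mode. It is $(C,0)$-dominated in backward mode. If the datasets differ in some $x_i$, Lemma~\ref{lem:hide} applies to $X_i+\sigma_1Z_1$, and the output is a post-processing of that vector.

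If they differ in some $x'_j$, then $y$ has the same law under both. Given $y$, the two values of $S_m$ lie within distance $1$ of their midpoint by Lemma~\ref{lem:rebuild}(a). Subtract the midpoint and apply Lemma~\ref{lem:hide} with $(C,\nu)=(1,0)$.
\end{proof}

\begin{theorem}[Accuracy of the estimator]\label{thm:est}
Suppose the records are i.i.d., \eqref{eq:probe} holds, and $2bw+\delta\le\gamma/2$. Then $\E\|\hat\mu-\mu\|^2\le\gamma^2$ in both modes.
\end{theorem}

\subsection{Stagewise Fine-Tuning with Private Masks}\label{sec:opt}
Algorithm~\ref{alg:opt} is the \textbf{DP} \textbf{Z}eroth-\textbf{O}rder \textbf{M}asked \textbf{O}ptimizer (DP-ZOMO). Let $T$ be the smallest power of two with $(1+\log_2T)/T\le\alpha/6$, and put
\[
\epsilon_0=\min\{1,\alpha\sqrt d\},\qquad\beta=1/(16wT).
\]
Each stage takes $T$ steps of length at most $1/T$. All calls to Algorithm~\ref{alg:est} use fresh records and the rank bound $2w$ in place of $w$. They are of two types.
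\begin{itemize}
\item $\textsc{Grad}(\theta)$ uses $g=\nabla f(\theta,x)$, the mask $V(\theta,x)$, the probe $\Delta(\theta,v,x)$, and $\gamma=1/T$.
\item $\textsc{Diff}(\theta,\theta',\ell)$ uses $g=\frac T\ell(\nabla f(\theta,x)-\nabla f(\theta',x))$, the mask $V(\theta,x)+V(\theta',x)$, the probe $\frac T\ell(\Delta(\theta,v,x)-\Delta(\theta',v,x))$, and $\gamma=1/\ell$.
\end{itemize}
The convex version starts at $0$ and runs $R=2\lceil\log(4/\alpha)\rceil$ stages. The nonconvex version runs $R=\lceil2/\alpha\rceil$ stages. The total number $N$ of records used is fixed in advance.

\begin{algorithm}[t]
\caption{DP-ZOMO}\label{alg:opt}
\Input{dataset of $n$ records, initial point $\theta_0$}
Sample $N$ records without replacement, in random order\;
\For{stage $1$ to $R$}{
\For{$t=0$ to $T-1$}{
\eIf{$t=0$}{$\hat g_0=\textsc{Grad}(\theta_0)$\;}{
$\ell=$ the largest power of two dividing $t$\;
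$\hat g_t=\hat g_{t-\ell}+\frac\ell T\,\textsc{Diff}(\theta_t,\theta_{t-\ell},\ell)$\;}
$u_t=-\hat g_t/\|\hat g_t\|$\;
Convex: $\theta_{t+1}=\theta_t+(u_t-\theta_t)/(2T)$\;
Nonconvex: $\theta_{t+1}=\theta_t+u_t/T$\;
}
$\theta_0\gets\theta_T$\;
}
\textbf{return} the last point (convex), or the starting point of a uniformly random step (nonconvex)
\end{algorithm}

\begin{theorem}[Privacy and complexity of DP-ZOMO]\label{thm:up}
There is an absolute constant $c_0$ such that the following holds with
\[
n_0=c_0\Lambda^4\Big(\frac1{\alpha^2}+\frac{\sqrt d}{\alpha\epsilon}\Big).
\]
\begin{enumerate}
\item[(a)] If $n\ge n_0$, convex DP-ZOMO is $(\epsilon,\delta)$-DP and $\alpha$-accurate. It reads $\tO(\sB_d)$ masks. Forward mode uses $\tO(\sF_w)$ forward passes and no backward pass. Backward mode uses $\tO(\sB_w)$ backward passes and no forward pass.
\item[(b)] If $n\ge n_0/\alpha$, nonconvex DP-ZOMO is $(\epsilon,\delta)$-DP, and the bounds on calls in (a) hold with an extra factor $1/\alpha$. For i.i.d.\ records satisfying Assumption~\ref{as:loss} with $\cL(\theta_0)-\inf\cL\le1$, its output has $\E\|\nabla\cL(\hat\theta)\|\le\alpha$.
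\end{enumerate}
\end{theorem}

The privacy claims do not need Assumption~\ref{as:loss}. The sample size in (b) matches, up to logarithms, the first-order population bound of \cite{arora}.

\subsection{Optimality}\label{sec:low}
Without privacy, $O(1/\alpha^2)$ gradients suffice. One might hope to learn from that many gradients and then use cheap forward passes on other records to erase their trace. The next theorem shows that this takes, up to logarithms, as many forward passes as learning from scratch.

\begin{theorem}[Joint lower bound]\label{thm:low}
There is an absolute constant $c>0$ such that every $\alpha$-accurate $(\epsilon,\delta)$-DP algorithm, even with unlimited mask reads, has
\[
Q_f\ge c\,\sF_w/\Lambda\qquad\text{or}\qquad Q_b\ge c\,\sB_w/\sqrt\Lambda .
\]
This holds even if accuracy and privacy are required only for linear losses whose masks are fixed blocks of coordinates.
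\end{theorem}

The proof shows that an accurate output must correlate with the sampling noise of the records. Privacy limits the contribution of each backpropagated record, and the number of observed scalars limits the contribution of the others. The main difficulty is that the algorithm may use its forward passes to decide which records belong to which class.

\begin{theorem}[The achievable budgets]\label{thm:region}
Let $n\ge n_0$, and consider the four budgets
\[
(\sF_d,0,0),\quad(0,\sB_d,0),\quad(\sF_w,0,\sB_d),\quad(0,\sB_w,\sB_d).
\]
Each, multiplied by $\tO(1)$, admits an $\alpha$-accurate $(\epsilon,\delta)$-DP algorithm. Conversely, the budget of any such algorithm is coordinatewise at least $\tOm(1)$ times one of the four.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:up}(a) gives the last two budgets. With the public mask $\R^d$, which needs no reads, it gives the first two.

For the converse, take linear losses with the trivial mask $\R^d$. Give each loss the new mask spanned by its gradient, and run the algorithm on these records, answering each mask read by a backward pass. This preserves accuracy and privacy. Theorem~\ref{thm:low} with $w=d$ then gives $Q_f=\tOm(\sF_d)$ or $Q_b+Q_m=\tOm(\sB_d)$. So either the budget dominates one of the first two, or $Q_m=\tOm(\sB_d)$. In the latter case, Theorem~\ref{thm:low} with the given $w$ shows that it dominates one of the last two.
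\end{proof}

\begin{remark}[Data-free pruning]
A ZO method whose masks depend only on the model and on earlier loss values has $Q_b=Q_m=0$. To be $\alpha$-accurate it needs $\tOm(d/\alpha^2)$ forward passes, whether its masks are static or dynamic.
\end{remark}

\begin{remark}[The value of backpropagation]
The ratio of the two thresholds is
\[
\frac{\sF_w}{\sB_w}=\frac{w}{1+\min\{\sqrt w,\alpha\sqrt d\}} .
\]
It is of order $\sqrt w$ when $d\ge w/\alpha^2$, whereas the non-private ratio is $w$. If all three calls have unit cost, forward mode costs $\tO(w/\alpha^2+\sqrt d/\alpha)$ and every private algorithm costs $\tOm(\sB_d)$. For $w\le\alpha\sqrt d$, backpropagation then saves at most a polylogarithmic factor in the worst case.
\end{remark}

\section{Conclusion}
Masks for private ZO fine-tuning need be neither data-free nor shared. For smooth convex losses, exact per-example masks give their full non-private speedup at the optimal sample size, up to logarithms, and no mixture of forward and backward passes improves on the resulting budgets.

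These are worst-case oracle bounds, and we report no experiments. DP-ZOMO stores $O(\log(1/\alpha))$ vectors of length $d$ and the masks of one record, which is more than an in-place ZO method. We leave open the case of nonsmooth losses and the optimality of the nonconvex bound.

\appendix[Complete Proof]

\subsection{Proof of Lemma~\ref{lem:hide}}
Put $t=\Lambda/\sigma^2$. Then $2tC^2\le\epsilon_0^2/400$ and $t\nu\sqrt w\le\epsilon_0/20$.

Let $X'$ be an independent copy of $X$. Let $G,G'\sim N(u,\nu\Pi)$ be independent, and let $r=\operatorname{rank}\Pi$. Applying domination once to each argument gives $\E e^{t\ip X{X'}}\le\E e^{t\ip G{G'}}$. The vectors $G_\pm=(G\pm G')/\sqrt2$ are independent, and $2\ip G{G'}=\|G_+\|^2-\|G_-\|^2$. The chi-square moment generating function therefore gives
\begin{align*}
\E e^{t\ip X{X'}}&\le(1-t^2\nu^2)^{-r/2}\exp\Big(\frac{t\|u\|^2}{1-t\nu}\Big)\\
&\le\exp(wt^2\nu^2+2tC^2)\\
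&\le e^{\epsilon_0^2/200}\le1+\epsilon_0^2/121 .
\end{align*}

The density of $\lambda X+Z$ with respect to $N(0,I_d)$ is
\[
L_\lambda(z)=\E\exp(\lambda\ip Xz-\lambda^2\|X\|^2/2).
\]
By Tonelli's theorem, $\E L_\lambda(Z)^2=\E e^{\lambda^2\ip X{X'}}$ and $U_\rho L_\lambda=L_{\rho\lambda}$. Let $L=L_{1/\sigma}(Z)$. Lemma~\ref{lem:hc} with $p=\Lambda$ and $\rho=\Lambda^{-1/2}$ yields
\[
\|L-1\|_{L^\Lambda}\le\|L_{\sqrt t}(Z)-1\|_{L^2}\le\epsilon_0/11 .
\]
The same bound holds for the corresponding variable $\tilde L$ of $\tilde X$.

Let $H=|L-1|+e|\tilde L-1|$. Then $\|H\|_{L^\Lambda}\le4\epsilon_0/11\le\epsilon_0/e$ and $L-e^{\epsilon_0}\tilde L\le H-\epsilon_0$. Hence
\[
\E(L-e^{\epsilon_0}\tilde L)_+\le\epsilon_0^{1-\Lambda}\,\E H^\Lambda\le e^{-\Lambda}=\delta .
\]
This is the required inequality for all events. The reverse direction is symmetric. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:rebuild}}
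Write $B_j=B(x'_j)$. The increment $\zeta_j=S_j-S_{j-1}$ equals $\proj_{B_j}(jy-S_{j-1})$.

(a) We have
\[
jy-S_j=(\mathrm{Id}-\proj_{B_j})(jy-S_{j-1}).
\]
For a closed convex set $B$, the map $\mathrm{Id}-\proj_B$ is nonexpansive. The two runs agree before the replaced record and differ by at most $2$ just after it. No later step increases their distance.

(b) Let $p=\proj_{\cZ}(y)=\E\zeta^*(x)$ with $\zeta^*(x)\in B(x)$, and put $h=y-p$. The point $p$ maximizes $\ip h\cdot$ over $\cZ$, and the maximum is $\E\|\Pi_xh\|$. Since $\ip h{\zeta^*(x)}\le\|\Pi_xh\|$, equality holds almost surely. With $\zeta_j^*=\zeta^*(x'_j)$, this gives
\[
\ip h{\zeta_j^*-\zeta_j}\ge0 .
\]
The optimality condition for the projection defining $\zeta_j$ gives
\[
\ip{jy-S_j}{\zeta_j^*-\zeta_j}\le0 .
\]
Let $E_j=jp-S_j=(jy-S_j)-jh$. The two inequalities imply $\ip{E_j}{\zeta_j^*-\zeta_j}\le0$. Now
\[
E_j=(E_{j-1}+p-\zeta_j^*)+(\zeta_j^*-\zeta_j).
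\]
Taking the inner product with $E_j$ shows that $\|E_j\|\le\|E_{j-1}+p-\zeta_j^*\|$. The vector $p-\zeta_j^*$ is independent of $E_{j-1}$, has mean zero, and has second moment at most $1$. Thus $\E\|E_j\|^2\le\E\|E_{j-1}\|^2+1$, and so $\E\|E_m\|^2\le m$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:est}}
Write $\bar X=\frac1k\sum_iX_i$, $\tau=\sigma_1/k$ and $p=\proj_{\cZ}(\mu+\tau Z_1)$. Since projection is nonexpansive,
\begin{align*}
\|\hat\mu-\mu\|\le{}&\|\bar X-\mu\|+\|p-\mu\|\\
&+\|S_m/m-\proj_{\cZ}(y)\|+\sigma_2\|Z_2\|/m .
\end{align*}
We bound each term in $L^2$.

\emph{Probing.} Fix $x$ and let $\phi(v)=\clip_C(a(v,x))-\ip{g(x)}v$. We have $\E\|v\|^4\le3w^2$, and $\E(|\xi|-C)_+^2\le e^{-C^2/2}$ for $\xi\sim N(0,1)$. Since clipping is $1$-Lipschitz,
\[
\|\phi\|_{L^2}\le2bw+e^{-C^2/4}=2bw+\delta\le\gamma/2 .
\]
The bias of one probe is $\E[\phi(v)v]$. Its norm is at most $\|\phi\|_{L^2}$, by Cauchy--Schwarz in each unit direction. So $\|\E\bar X-\mu\|\le\gamma/2$. Also $\E\|X_i\|^2\le C^2(1+w/P)$, so
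\[
\E\|\bar X-\E\bar X\|^2\le C^2\Big(\frac1k+\frac w{kP}\Big)\le\frac{8\Lambda\gamma^2}A\le(0.03\gamma)^2 .
\]
Both bounds also hold in backward mode, where $X_i=g(x_i)$.

\emph{Projection.} As $\mu\in\cZ$, we have $\|p-\mu\|\le\tau\|Z_1\|$ and $\|p-\mu\|^2\le\tau\ip{Z_1}{p-\mu}$. Moreover, $\E\max_{z\in\cZ}\ip{Z_1}z=\E\|\Pi_xZ_1\|\le\sqrt w$. Therefore
\begin{equation}\label{eq:proj}
\E\|p-\mu\|^2\le\min\{\tau^2d,\ \tau\sqrt w\}.
\end{equation}
Using $k\epsilon_0\ge A\sqrt{D_\gamma}/\gamma$, $kP\ge Aw/\gamma^2$ and $\sqrt{D_\gamma}\le\sqrt w/\gamma$,
\begin{align*}
\tau^2D_\gamma&=3200\Lambda^2\Big(\frac{D_\gamma}{(k\epsilon_0)^2}+\frac{\sqrt wD_\gamma}{(kP)(k\epsilon_0)}\Big)\\
&\le6400\Lambda^2\gamma^2/A^2=(0.008\gamma)^2 .
\end{align*}
If $D_\gamma=d$, use the first bound in \eqref{eq:proj}. Otherwise $\tau\sqrt w=\gamma\tau\sqrt{D_\gamma}\le0.008\gamma^2$. In both cases $\|p-\mu\|_{L^2}\le0.09\gamma$.

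\emph{Rebuilding.} The records $x'_j$ are independent of $y$. By Lemma~\ref{lem:rebuild}(b), the third term is at most $m^{-1/2}\le0.01\gamma$. The fourth is $\sigma_2\sqrt d/m\le\sqrt{800\Lambda}\,\gamma/A\le0.01\gamma$.

These bounds sum to less than $\gamma$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:up}}
\emph{Counts.} Put $D=\min\{d,w/\alpha^2\}$. We have $T=O(\Lambda/\alpha)$ and $\log T=O(\Lambda)$. For each $\ell\in\{1,2,4,\dots,T\}$, a stage makes at most $T/\ell$ calls with $\gamma=1/\ell$. Summing over the calls in one stage,
\begin{align*}
\sum(k+m)&=O(\Lambda^3)\big(\alpha^{-2}+\sqrt d/(\alpha\epsilon_0)\big),\\
\sum k&=\tO\big(\alpha^{-2}+\sqrt D/(\alpha\epsilon_0)\big),\\
\sum kP&\le\sum k+O(\Lambda wT^2).
\end{align*}
Since $1/\epsilon_0\le1+1/(\alpha\sqrt d)$, these are $O(\Lambda^3\sB_d)$, $\tO(\sB_w)$ and $\tO(\sF_w)$ respectively. A record needs at most two mask reads, a vector $g(x)$ at most two backward passes, and a probe at most four forward passes. Multiplying by $R$ gives the stated counts.

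\emph{Privacy.} Each sampled record enters exactly one call. Earlier calls do not depend on it, and later calls depend on it only through that call's output. By Theorem~\ref{thm:priv}, the run on the sample is $(\epsilon_0,\delta)$-DP.

We have $N=O(R\Lambda^3\sB_d)$. Since $\epsilon_0\le\alpha\sqrt d$, we also have $N\epsilon_0=O(R\Lambda^3\sqrt d/\alpha)$. For large enough $c_0$, the hypothesis on $n$ gives $N\le n$ and $2N\epsilon_0/n\le\epsilon$ in both versions. As $e^{\epsilon_0}-1\le2\epsilon_0$, Lemma~\ref{lem:sub} gives $(\epsilon,\delta)$-DP.

\emph{Gradient error.} Since $\|\theta_t-\theta_{t-\ell}\|\le\ell/T$, Assumption~\ref{as:loss} and \eqref{eq:taylor} show that a call with $\gamma=1/\ell$ satisfies \eqref{eq:probe} with $b=\beta T/\ell$. Thus $2b(2w)=\gamma/4$. Also $\delta\le1/n^2\le\gamma/4$, because $n\ge N\ge AT^2$. Theorem~\ref{thm:est} applies conditionally on the past, and each rescaled call has expected error at most $1/T$. The vector $\hat g_t$ is a sum of at most $1+\log_2T$ rescaled calls, whose targets telescope to $\nabla\cL(\theta_t)$. Hence $e_t=\|\hat g_t-\nabla\cL(\theta_t)\|$ satisfies $\E e_t\le\alpha/6$.

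\emph{Convex case.} Let $\theta^*$ minimize $\cL$ on the unit ball, and put $\eta=1/(2T)$ and $h_t=\cL(\theta_t)-\cL(\theta^*)$. The iterates stay in the ball, and $u_t$ minimizes $\ip{\hat g_t}\cdot$ there. By convexity,
\[
\ip{\nabla\cL(\theta_t)}{u_t-\theta_t}\le-h_t+2e_t .
\]
Smoothness gives $h_{t+1}\le(1-\eta)h_t+2\eta e_t+2\eta^2$. The initial gap is at most $2$. After $RT$ steps, the expected gap is at most
\[
2e^{-R/2}+\alpha/3+1/T\le\alpha .
\]

\emph{Nonconvex case.} Here $\ip{\nabla\cL(\theta_t)}{u_t}\le-\|\nabla\cL(\theta_t)\|+2e_t$, so
\[
\|\nabla\cL(\theta_t)\|\le T\big(\cL(\theta_t)-\cL(\theta_{t+1})\big)+2e_t+\frac1{2T}.
\]
Averaging over all $RT$ steps bounds $\E\|\nabla\cL(\hat\theta)\|$ by $1/R+\alpha/3+\alpha/12\le\alpha$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:low}}
\emph{The case $w<\Lambda$.} Take losses $-\chi\theta^{(1)}$, where $\theta^{(1)}$ is the first coordinate and $\chi\in\{\pm1\}$ has mean $4\alpha$ or $-4\alpha$. Give all records the same mask, the first $w$ coordinates. The excess risk averaged over the two distributions is at least $4\alpha(1-\mathrm{TV})$, where $\mathrm{TV}$ is the total variation distance between the two output laws. So $\mathrm{TV}\ge3/4$. The algorithm sees at most $Q_f+Q_b$ independent signs, each contributing $O(\alpha^2)$ to the KL divergence. Pinsker's inequality gives $Q_f+Q_b=\Omega(\alpha^{-2})$. This suffices, since $\sF_w\le\Lambda/\alpha^2$ and $\sB_w\le2\sqrt\Lambda/\alpha^2$.

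From now on $w\ge\Lambda$, so $e^{-w}\le\delta\le\alpha^2$.

\partitle{Step 1: the instance}
Put $D=\min\{d,w/\alpha^2\}$ and
\begin{gather*}
K=\min\{\lfloor d/w\rfloor,\lfloor(100\alpha)^{-2}\rfloor\},\\
s=1/(10\sqrt w),\qquad\tau=10\alpha\sqrt{K/w}\le s .
\end{gather*}
Then $K\ge1$ and $Kw=\Omega(D)$. Let $\Pi_1,\dots,\Pi_K$ project onto disjoint blocks of $w$ coordinates. Draw independent $\mu_b\sim N(0,\tau^2\Pi_b)$, and let $\mu=\sum_b\mu_b$ and $\bar\mu=\mu/K$.

For each record, independently draw a uniform label $b_i\in\{1,\dots,K\}$ and then $\xi_i\sim N(0,\Pi_{b_i})$. Set
\[
G_i=\mu_{b_i}+s\xi_i,\qquad g_i=G_i\mathbf 1\{\|G_i\|\le1\}.
\]
Record $i$ has loss $-\ip{g_i}\theta$, and its mask is block $b_i$. Given $\mu$, the records are i.i.d.\ and satisfy Assumption~\ref{as:loss}. Since $s^2+\tau^2\le1/(50w)$, a Chernoff bound gives
\begin{equation}\label{eq:tail}
\Pr(\|G_i\|>1)\le\Pr(\chi_w^2>50w)\le e^{-12w}.
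\end{equation}

Let $\hat\theta$ be the output. Let $\tilde\theta$ be the output of an \emph{ideal run}, which uses the same coins but receives answers computed from $G_i$. On invalid answers, extend the algorithm in any way that respects its budget and outputs a point of the unit ball. By \eqref{eq:tail}, $\Pr(\hat\theta\ne\tilde\theta)\le n\delta^{12}$.

We have $\E\|\bar\mu\|^2=100\alpha^2$. Comparing the $\ell_2$ and $\ell_1$ norms gives $\E\|\bar\mu\|\ge\sqrt{2/\pi}\cdot10\alpha\ge7.9\alpha$. By Cauchy--Schwarz and \eqref{eq:tail}, the true mean $\bar g=\E[g_1\mid\mu]$ satisfies $\E\|\bar g-\bar\mu\|\le\alpha/100$. In the same way, $\E|\ip{\bar\mu}{\hat\theta-\tilde\theta}|\le\alpha/100$. The excess risk is $\|\bar g\|-\ip{\bar g}{\hat\theta}$, so accuracy implies
\[
\E\ip{\bar\mu}{\tilde\theta}\ge6\alpha .
\]

\partitle{Step 2: the output correlates with the noise}
Call a record \emph{opened} if the ideal run makes a backward pass on it. Put $q=300Q_b/K$. Call a block \emph{heavy} if it has more than $q$ opened records, and \emph{light} otherwise. At most $K/300$ blocks are heavy. Since $\E\|\mu_b\|^4\le3\tau^4w^2$, Cauchy--Schwarz gives
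\[
\frac1{K^2}\E\sum_{b\text{ heavy}}\|\mu_b\|^2\le\frac{\tau^2w}{10K}=10\alpha^2 .
\]
Let $u=\sum_{b\text{ light}}\Pi_b\tilde\theta$. Then $\|u\|\le1$ and $\E\ip{\bar\mu}u\ge(6-\sqrt{10})\alpha\ge2\alpha$.

Given the labels, the centered Gaussian vector $U=\mu/\tau^2-\sum_i\xi_i/s$ has cross-covariance $\Pi_{b_i}-\Pi_{b_i}=0$ with every $G_i$. It is therefore independent of $(G_i)_i$. As $u$ is a function of the $G_i$, the labels and the coins, $\E\ip uU=0$. Using $\tau^2/(sK)=1000\alpha^2/\sqrt w$, we obtain
\begin{equation}\label{eq:corr}
\Gamma:=\E\Big\langle u,\sum_i\xi_i\Big\rangle\ge\frac{\sqrt w}{500\alpha}.
\end{equation}

\partitle{Step 3: what the algorithm observes}
Condition on $\mu$, the labels and the coins. Mask reads now reveal nothing. A forward pass on an unopened record $i$ reveals one linear functional of $\xi_i$. After orthogonalizing against earlier queries to that record, it reveals either nothing or $\ip{\xi_i}v$, for a unit vector $v$ in block $b_i$ that is determined by the past. Opening reveals the remaining component of $\xi_i$. By induction on the calls, the unobserved components remain independent standard Gaussians on their subspaces. In particular, each new scalar is $N(0,1)$ given the past.

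Let $Y_i$ be the sum of $\ip{\xi_i}v\,v$ over the informative forward passes on record $i$, and let $O$ be the set of opened records. The transcript determines $u$, so
\[
\Gamma=\E\Big\langle u,\sum_{i\notin O}Y_i+\sum_{i\in O}\xi_i\Big\rangle .
\]
The second argument is a sum of martingale differences with total variance at most $Q_f+wQ_b$. Thus
\begin{equation}\label{eq:np}
\Gamma\le\sqrt{Q_f+wQ_b}.
\end{equation}
Let $O'$ be the set of opened records in light blocks. Since $u$ vanishes on heavy blocks,
\begin{equation}\label{eq:split}
\Gamma\le\E\Big\|\sum_iY_i\Big\|+\E\Big\|\sum_{i\in O'}Y_i\Big\|+\E\sum_{i\in O'}\ip u{\xi_i}.
\end{equation}
The first term is at most $\sqrt{Q_f}$, again by orthogonality of martingale differences. The other two vanish if $Q_b=0$, so assume $Q_b\ge1$.

\partitle{Step 4: the adaptive choice of opened records}
Keep the conditioning of Step 3. Fix a set $J$ of at most $Q_b$ records, with at most $q$ in each block. Let $Y_J=\sum_{i\in J}Y_i$, and let $W_J$ be the sum of $vv^\top$ over the informative forward passes on $J$. Each record contributes a projector inside its block. Hence $W_J\preceq qI_d$ and $\operatorname{tr}W_J\le Q_f$.

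For every fixed $h$, the Gaussian exponential martingale gives $\E\exp(\ip h{Y_J}-h^\top W_Jh/2)=1$. Integrating over $h\sim N(0,I_d/q)$,
\[
\E\,\frac{\exp\big(\tfrac12Y_J^\top(qI_d+W_J)^{-1}Y_J\big)}{\det(I_d+W_J/q)^{1/2}}=1 .
\]
The determinant is at most $e^{Q_f/q}$, and $qI_d+W_J\preceq2qI_d$. Therefore
\[
\E e^{\|Y_J\|^2/(4q)}\le e^{Q_f/(2q)} .
\]
There are at most $(n+1)^{Q_b}\le e^{\Lambda Q_b}$ such sets $J$, and $O'$ is always one of them. Summing over $J$ and applying Jensen's inequality gives
\begin{equation}\label{eq:sel}
\E\|Y_{O'}\|^2\le2Q_f+4qQ_b\Lambda .
\end{equation}

\partitle{Step 5: privacy of the opened records}
Drop the conditioning. Let
\[
M=\max_i\frac{\ip{\tilde\theta}{\xi_i}_+}{\|\Pi_{b_i}\tilde\theta\|},
\]
with $0/0=0$. If block $b$ has $q_b$ opened records, then
\begin{equation}\label{eq:open}
\sum_{i\in O'}\ip u{\xi_i}\le M\sum_{b\text{ light}}q_b\|\Pi_b\tilde\theta\|\le M\sqrt{qQ_b}.
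\end{equation}

Put $t=\sqrt{2\Lambda}$ and consider the set
\[
H_i=\{\theta:\ip\theta{\xi_i}>t\|\Pi_{b_i}\theta\|\}.
\]
Replace record $i$ by a fresh record drawn given $\mu$. The resulting output is independent of $(b_i,\xi_i)$, so it lies in $H_i$ with probability at most $e^{-t^2/2}=\delta$. Apply DP conditionally on both datasets and on $(b_i,\xi_i)$, and then average. This gives $\Pr(\hat\theta\in H_i)\le e^\epsilon\delta+\delta\le4\delta$. A union bound, together with the coupling of the two runs, gives $\Pr(M>t)\le5n\delta$.

Always $M\le\max_i\|\xi_i\|$. By \eqref{eq:tail} and $n\delta\sqrt w\le\sqrt d/n\le1$,
\begin{align*}
\E M&\le t+5n\delta\sqrt{50w}+n\E\big[\|\xi_1\|\mathbf 1\{\|\xi_1\|^2>50w\}\big]\\
&\le t+36+n\sqrt w\,e^{-6w}=O(\sqrt\Lambda).
\end{align*}

\partitle{Step 6: conclusion}
We have $qQ_b=300Q_b^2/K=O(Q_b^2w/D)$. Substituting \eqref{eq:sel} and \eqref{eq:open} into \eqref{eq:split} gives
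\begin{equation}\label{eq:final}
\Gamma\le3\sqrt{Q_f}+O\big(Q_b\sqrt{\Lambda w/D}\big).
\end{equation}
If $Q_f\ge w/(3000\alpha)^2$, the first alternative of the theorem holds. Otherwise, \eqref{eq:corr} and \eqref{eq:np} force $Q_b=\Omega(1/\alpha^2)$, while \eqref{eq:corr} and \eqref{eq:final} force $Q_b=\Omega(\sqrt{D/\Lambda}/\alpha)$. Since $\sB_w=1/\alpha^2+\sqrt D/\alpha$, the second alternative holds. \hfill$\square$

\end{document}
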